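# Noise-Driven Video Generators Can Hide Any Entanglement, at the Price of Wyner's Common Information

Claude

*Autonomous unpublished manuscript*

## Abstract

Identifiability theorems for video generators require the learned motion factors to be independent given the previous factors. CoVoGAN implements this requirement with component-wise flows conditioned on a recurrent memory, but that memory reads the past *noise* instead of the past factors. We ask which representations such a module can hold while matching the data exactly. For smooth positive dynamics on a bounded latent space, the answer is **all of them**. Every smooth invertible mixing of the true factors is generated by a smooth module that has the correct latent dimension and forgets its initial state exponentially fast. We then find the **exact price** of a mixing. When the recurrence is rewritten to read its own outputs, the infimum of its sum of positive Lyapunov exponents, over all modules that generate the mixing, equals the conditional Wyner common information of the mixed factors. This gives a **certificate of disentanglement** that depends on the generator alone: under sufficient changes, a module that matches the data and has no positive exponent identifies every factor.

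## 1 Introduction

A controllable video generator should let a user change one aspect of motion, such as head pose, without disturbing another. Temporal nonlinear ICA gives conditions under which this is guaranteed (Hyvärinen & Morioka, 2017; Yao et al., 2022). If the true dynamics vary enough, a model that matches the data recovers the individual factors, provided its own factors are independent given their past.

Shen et al. (2025) bring this theory to generative adversarial networks. Their Temporal Transition Module draws each factor from its own noise variable through a monotone flow conditioned on a recurrent memory. As in MoCoGAN (Tulyakov et al., 2018), the memory is updated from the noise. They argue that this choice is harmless because the noise determines the factors.

The identifiability proof, however, needs the implication in the other direction. The module makes the factors independent given the memory, and this yields independence given the past factors when *the factors determine the memory*. A generator has no encoder that would enforce this. We therefore ask: **which mixings of the true factors can a noise-driven module generate exactly, and what does each one cost?**

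Linear theory gives some reason for optimism. A Gaussian process has many representations whose noise cannot be recovered from its past (Lippi & Reichlin, 1994), but this ambiguity disappears for non-Gaussian linear processes (Lii & Rosenblatt, 1982; Gouriéroux et al., 2020). We show that for nonlinear modules it persists for every smooth positive transition law.

**Our contributions** are the following.

- We realize every smooth mixing exactly, with no extra latent or noise coordinate. The memory holds the previous code and one angle.
- We prove that the infimal expansion rate of the inverse recurrence is Wyner's common information. The lower bound adapts a classical counting argument, and the main work is the matching construction.
- We bound the entanglement of a module by a nearly linear function of this rate.

Section 2 defines the module and the two quantities being compared. Section 3 states the results, Section 4 describes the construction and its consequences for design, and Section 5 gives a closed-form example. Complete proofs are in Appendix A, and related work is in Appendix B.

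## 2 Problem setup

### 2.1 Generating process

Following Shen et al., frames are generated as $\mathbf x_t=g(z_t,z^c)$. The content $z^c$ is constant in time. The style dynamics $z_t$ form a stationary Markov chain, independent of $z^c$, with transition density
$$p(z'\mid z)=\prod_{i=1}^n p_i(z_i'\mid z).$$
We take $z_t\in Q=[0,1]^n$ and write $\mathbb T=\mathbb R/\mathbb Z$. Smooth means $C^\infty$ up to the boundary. A *mixing* is a smooth diffeomorphism $\psi$ of $Q$. It is *component-wise* if it permutes the coordinates and reparametrizes each one separately.

### 2.2 Identification through a transition module

**Definition 2.1 (Transition Module).** A module has a memory $h_t$ in a space $[0,1]^{d_1}\times\mathbb T^{d_2}$ and emits a code $w_t$ by
$$w_{t,i}=G_i(\epsilon_{t,i};h_{t-1})\quad(1\le i\le n),\qquad h_t=R(h_{t-1},\epsilon_t).\tag{1}$$
The $\epsilon_{t,i}$ are i.i.d. on an interval. The maps $R$ and $G$ are $C^1$, and each $G_i(\cdot\,;h)$ is an increasing diffeomorphism onto a fixed interval. The *inverse recurrence* is
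$$h_t=F_{w_t}(h_{t-1}),\qquad F_y(h)=R\big(h,G^{-1}(y;h)\big).$$

A *stationary run* is a two-sided stationary solution of (1) in which $\epsilon_t$ is independent of all earlier variables. We also require $\mathbb E\log^+\sup_h\|DF_{w_1}(h)\|<\infty$, which is automatic when both intervals are compact.

**Definition 2.2 (Realization).** A module *realizes* $\psi$ if it has a stationary run in which $(w_t)$ has the law of $(\psi(z_t))$.

**Definition 2.3 (Forgetful Module).** A module is *forgetful* if there are $K,c>0$ such that any two initial memories, driven by the same noise, satisfy $\mathbb P(h_t\ne\tilde h_t)\le Ke^{-ct}$.

**Illustration.** Start a forgetful module from a fixed memory in the remote past. With probability tending to one, it agrees at time $t$ with a given stationary run. So the stationary run is unique, and $h_t$ and $w_t$ are functions of $\epsilon_{\le t}$. This is a strong form of the property that Shen et al. invoke.

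**Definition 2.4 (Inverse Expansion).** With $\sigma_j$ denoting singular values, the inverse expansion of a stationary run is
$$\Lambda=\lim_{L\to\infty}\frac1L\,\mathbb E\sum_j\log^+\sigma_j\Big(D(F_{w_L}\circ\dots\circ F_{w_1})(h_0)\Big).$$

By subadditivity, the limit exists and equals the infimum over $L$. It is the mean sum of the positive Lyapunov exponents of the inverse recurrence.

**Definition 2.5 (Common Information).** For a stationary process $w$, let
$$\mathcal C(w)=\inf_V I(V;w_1\mid w_{\le0}).$$
The infimum is over all standard Borel variables $V$ such that the coordinates of $w_1$ are independent given $(V,w_{\le0})$. When $w_t=\psi(z_t)$, we write $\mathcal C(\psi)$.

This is the conditional form of the common information of Wyner (1975), in the $n$-variable version of Xu et al. (2013).

### 2.3 From realization to controllable video generation

Suppose a module realizes $\psi$. Keep the true content variable and decode with $\hat g(w,z^c)=g(\psi^{-1}(w),z^c)$. The generated videos then have exactly the law of the data, and $\hat g$ is injective whenever $g$ is.

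Editing one coordinate of $w_t$ always moves a single true factor only if $\psi$ is component-wise. If $\psi$ rotates a central ball of $Q$ by $45^\circ$, one slider may turn the head and close the eyes together.

## 3 Theoretical analysis

### 3.1 Realization of arbitrary mixings

**Theorem 3.1 (Every Mixing Is Realizable).** *Suppose that*

- *A1 (Smooth and Positive Density): $p$ is smooth and positive on $Q\times Q$.*

*Then $\mathcal C(\psi)$ is finite for every mixing $\psi$. For every $\eta>0$, there is a smooth forgetful module, with memory space $Q\times\mathbb T$ and uniform noise on $Q$, that realizes $\psi$ and has*
$$\Lambda\le\mathcal C(\psi)+\eta .$$

**Illustration of assumptions.** A coordinate-wise sigmoid identifies the interior of $Q$ with $\mathbb R^n$, and the normal distribution function identifies uniform with Gaussian noise. In those coordinates, A1 is the smoothness and positivity assumption of Shen et al. together with a condition on the tails. Nothing else is assumed, so the conclusion also holds when the true dynamics have sufficient changes.

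**Proof sketch.** We write the transition density of $\psi(z_t)$ exactly as a mixture of product densities indexed by an angle, at nearly optimal information cost. The memory stores the angle for the next step. No noise coordinate is left over to draw a new angle, so the old one is recycled through its posterior distribution function. This is the posterior matching update of Shayevitz & Feder (2011), and its expansion rate is the information cost. Finally, we compose the update with two-to-one maps of the circle. These add arbitrarily little expansion and make any two runs merge.

The effect does not depend on starting in the stationary regime.

**Corollary 3.2 (Other Initializations).** *The module of Theorem 3.1 also has the following properties.*

*(a) From any fixed initial memory, the laws of the infinite sequences $(w_t)_{t>L}$ and $(\psi(z_t))_{t>L}$ are within $Ke^{-cL}$ in total variation.*

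*(b) Let $w_0$ have the law of $\psi(z_0)$. For every $\delta>0$, there is a smooth initialization $h_0=\iota(w_0)$ under which the coordinates of $w_t$ are exactly independent given $w_0,\dots,w_{t-1}$ for all $t\geq1$, and yet, under a suitable coupling,*
$$\mathbb P\Big(\sup_{t\ge0}|w_t-\psi(z_t)|>\delta\Big)\le\delta .$$

### 3.2 The price of a mixing

**Theorem 3.3 (Exact Price).** *Every stationary run of every module satisfies*
$$\mathcal C(w)\le I(h_0;w_1\mid w_{\le0})\le\Lambda.\tag{2}$$
*Consequently, under A1, every mixing $\psi$ satisfies*
$$\inf\{\Lambda:\ \text{the module realizes }\psi\}=\mathcal C(\psi).$$
*The infimum is unchanged if only smooth forgetful modules with memory space $Q\times\mathbb T$ are allowed.*

**Proof sketch.** Dependence between the coordinates of $w_1$ must come from a part of the memory that past codes have not revealed. Each code reveals some of that part. In a stationary run it must be replenished, and the inverse recurrence can do so only by magnifying finer digits of the memory. Counting cells as in Ruelle (1978) gives (2). Theorem 3.1 supplies the reverse inequality.

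### 3.3 Component-wise identification

**Theorem 3.4 (Certificate of Disentanglement).** *Suppose that A1 holds, and let $\ell_k=\log p_k(z_k'\mid z)$. Suppose also that*

- *A2 (Sufficient Changes): for every $z'$, the $2n+1$ functions $1$, $\partial_{z_k'}\ell_k$, $\partial_{z_k'}^2\ell_k$ $(1\le k\le n)$ of $z$ are linearly independent.*

*Let a module realize $\psi$, and put $\phi=\psi^{-1}$. Then for every $\alpha\in(0,1)$,*
$$\max_{k,\ i\ne j}\ \sup_Q|\partial_i\phi_k\,\partial_j\phi_k|\le K\,\mathcal C(\psi)^\alpha\le K\Lambda^\alpha .$$
*Here $K$ depends only on $p$, on $\alpha$, on bounds for finitely many derivatives of $\phi$, and on a lower bound for $|\det D\phi|$. In particular, $\psi$ is component-wise if $\Lambda=0$, or if $h_0$ is a function of $w_{\le0}$.*

**Illustration of assumptions.** Assumption C2 of Shen et al. implies A2, as one sees by differentiating a linear relation in $z$. The densities $p_i(z_i'\mid z)\propto\exp(z_iz_i'+z_i^2z_i'^2)$ satisfy both A1 and A2.

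**Proof sketch.** Small common information forces the transition density of the code to be close to a product. The cross-derivative argument of Yao et al. (2022) then bounds the products of Jacobian entries.

## 4 Approach

### 4.1 Model structure

Let $q(y\mid w)$ be the transition density of $\psi(z_t)$. Lemma A3 provides smooth positive densities $k_i$ with
$$q(y\mid w)=\int_{\mathbb T}k(y\mid w,u)\,du,\qquad k(y\mid w,u)=\prod_i k_i(y_i\mid w,u).\tag{3}$$

**Component-wise flow.** The memory is $h=(w,u)$, which consists of the previous code and an angle. The flow $G_i(\cdot\,;h)$ is the quantile function of $k_i(\cdot\mid w,u)$.

**Memory update.** With $y=G(\epsilon;h)$, set
$$R(h,\epsilon)=\big(y,\ \Gamma_{w,y}(\Pi_{w,y}(u))\big),\qquad \Pi_{w,y}(u)=\int_0^u\frac{k(y\mid w,v)}{q(y\mid w)}\,dv.\tag{4}$$
By (3), $\Pi_{w,y}$ is a diffeomorphism of the circle. Each $\Gamma_{w,y}$ is a two-to-one map of the circle that preserves Lebesgue measure, chosen in Appendix A.2.

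### 4.2 Relationship between model and theorem

**What the existing safeguards guarantee.** Our results do not contradict the component-wise theorem of Shen et al., whose assumption C3 requires independence given the previous code. They show that the architecture (1) does not enforce C3. The other safeguards in CoVoGAN do not close the gap. Our module has the true style dimension and is independent of the content. When $g$ is injective, its code can also be read from each frame, so the mutual information between code and video is as large as possible.

**What restores the guarantee.** Stability of the noise-driven recurrence is not enough, since our module is forgetful. The relevant Jacobian is
$$DF=\partial_hR-\partial_\epsilon R\,(\partial_\epsilon G)^{-1}\,\partial_hG,$$
in which $\partial_\epsilon G$ is diagonal. The one-step quantity $\mathbb E\sum_j\log^+\sigma_j(DF)$ bounds $\Lambda$ from above. It can be estimated from samples of the generator, without data or ground-truth factors. Alternatively, one can feed the codes into a contracting recurrence, which gives $\Lambda=0$ by construction.

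## 5 A closed-form example

The following example lies outside A1 but shows the mechanism explicitly. Let $z_t\in\mathbb R^2$ be stationary and conditionally Gaussian, with conditional standard deviations $s_1(z_{t-1})>s_2(z_{t-1})$. Let $\psi$ be the rotation by $45^\circ$ for which the conditional correlation is $(s_1^2-s_2^2)/(s_1^2+s_2^2)$.

Write $m$ for the conditional mean of the rotated chain, and put $b=\sqrt{(s_1^2/s_2^2-1)/2}$. All of these are functions of $w_{t-1}$. With standard Gaussian noise, set
$$w_{t,i}=m_i+s_2\,(b\,u_{t-1}+\epsilon_{t,i}),\qquad u_t=\frac{s_2}{s_1}\big(u_{t-1}-b\,\epsilon_{t,1}-b\,\epsilon_{t,2}\big).$$

Suppose $u_{t-1}$ is standard Gaussian and independent of $w_{<t}$. Given $w_{<t}$, the code $w_t$ then has the required law, and $u_t$ is standard Gaussian and uncorrelated with $w_t$. By induction, the rotated chain is reproduced exactly.

With the noise and previous code held fixed, the update contracts $u$ by $s_2/s_1$. With the codes held fixed, it expands $u$ by $s_1/s_2$. The expansion rate is therefore $\mathbb E\log(s_1/s_2)$. This equals the mean of $\frac12\log\frac{1+\varrho}{1-\varrho}$, the common information of a Gaussian pair with correlation $\varrho$ (Xu et al., 2013).

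## 6 Conclusion

Component-wise flows with a noise-driven memory place no restriction on how the motion factors are mixed. What a mixing requires is expansion in the inverse recurrence, and the amount required is its common information. Bounding that expansion restores identifiability.

**Limitations and future work.** The construction uses a bounded latent space and general smooth maps, which a finite network can only approximate. We do not claim that the infimum is attained, or that the forgetting rate is uniform in $\eta$. We report no experiments, and whether training actually finds modules with $\Lambda>0$ remains open.

## References

- Chen, G., et al. (2024). CaRiNG: Learning temporal causal representation under non-invertible generation process. *ICML*.
- Elia, N. (2004). When Bode meets Shannon. *IEEE Trans. Automat. Control* 49.
- Gouriéroux, C., Monfort, A., Renne, J.-P. (2020). Identification and estimation in non-fundamental structural VARMA models. *Rev. Econ. Stud.* 87.
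- Hinton, G., van Camp, D. (1993). Keeping neural networks simple by minimizing the description length of the weights. *COLT*.
- Hyvärinen, A., Morioka, H. (2017). Nonlinear ICA of temporally dependent stationary sources. *AISTATS*.
- Hyvärinen, A., Pajunen, P. (1999). Nonlinear independent component analysis: existence and uniqueness results. *Neural Networks* 12.
- Kolesár, M., Plagborg-Møller, M. (2024). Dynamic causal effects in a nonlinear world. arXiv:2411.10415.
- Kumar, G. R., Li, C. T., El Gamal, A. (2014). Exact common information. arXiv:1402.0062.
- Lii, K. S., Rosenblatt, M. (1982). Deconvolution and estimation of transfer function phase and coefficients for non-Gaussian linear processes. *Ann. Statist.* 10.
- Lippi, M., Reichlin, L. (1994). VAR analysis, nonfundamental representations, Blaschke matrices. *J. Econometrics* 63.
- Liu, Y., Huang, Z., Shi, J. Q. (2026). I act therefore I am. arXiv:2609.31161.
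- Morioka, H., Hälvä, H., Hyvärinen, A. (2021). Independent innovation analysis for nonlinear vector autoregressive process. *AISTATS*.
- Nair, G., Evans, R. (2004). Stabilizability of stochastic linear systems with finite feedback data rates. *SIAM J. Control Optim.* 43.
- Ruelle, D. (1978). An inequality for the entropy of differentiable maps. *Bol. Soc. Bras. Mat.* 9.
- Schalkwijk, J., Kailath, T. (1966). A coding scheme for additive noise channels with feedback I. *IEEE Trans. Inf. Theory* 12.
- Shayevitz, O., Feder, M. (2011). Optimal feedback communication via posterior matching. *IEEE Trans. Inf. Theory* 57.
- Shen, Y., Zhu, P., et al. (2025). Controllable video generation with provable disentanglement. arXiv:2502.02690.
- Tulyakov, S., Liu, M.-Y., Yang, X., Kautz, J. (2018). MoCoGAN: Decomposing motion and content for video generation. *CVPR*.
- Wyner, A. (1975). The common information of two dependent random variables. *IEEE Trans. Inf. Theory* 21.
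- Xu, G., Liu, W., Chen, B. (2013). Wyner's common information: generalizations and a new lossy source coding interpretation. arXiv:1301.2237.
- Yao, W., Chen, G., Zhang, K. (2022). Temporally disentangled representation learning. *NeurIPS*.
- Yu, L., Tan, V. Y. F. (2018). On exact and ∞-Rényi common informations. arXiv:1810.00295.

## Appendix A: Identifiability theory

Under A1, the chain $\psi(z_t)$ has the smooth positive transition density
$$q(y\mid w)=p(\phi(y)\mid\phi(w))\,|\det D\phi(y)|,\qquad\phi=\psi^{-1}.\tag{5}$$
Its stationary law $\pi$ has a smooth density bounded below by $\min q$.

Let $V$ be admissible in Definition 2.5, and replace it by $(V,w_{<0})$. By the Markov property, the cost becomes $I(V;w_1\mid w_0)$ and keeps its value. The conditional law $f_{w_0,V}$ of $w_1$ is then a product measure. Writing $\mathcal N(f)\ge0$ for the relative entropy of $f$ with respect to Lebesgue measure on $Q$, we have
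$$I(V;w_1\mid w_0)=\mathbb E\,\mathcal N(f_{w_0,V})-\mathbb E\log q(w_1\mid w_0).\tag{6}$$

### A.1 Exact smooth mixtures

Let $P_j$ be the Legendre polynomials on $[0,1]$, so that $P_0=1$, $|P_j|\le1$ and $\int P_j^2=1/(2j+1)$. Each $C^r$ norm of $P_j$ grows polynomially in $j$. Put $P_\nu(y)=\prod_iP_{\nu_i}(y_i)$.

A smooth function has an expansion $e(y\mid w)=\sum_\nu c_\nu(w)P_\nu(y)$. Integration by parts against the Legendre operator shows that every $C^r$ norm of $c_\nu$ decays faster than any power of $|\nu|$. Define
$$\|e\|=\sup_{w,\nu}\,(1+|\nu|)^{2n}|c_\nu(w)| .$$

Let $\mathsf K_s$ multiply $P_\nu$ by $\exp(-s\sum_i\nu_i(\nu_i+1))$. In each coordinate, this is the heat semigroup of the two-sphere acting on functions of height. Hence for $s>0$ it is a product Markov kernel, with a smooth positive density, that preserves Lebesgue measure.

**Lemma A1 (Finite approximation).** *Let $q'$ be a smooth transition density on $Q$. Suppose that for $\pi$-a.e. $w$, $q'(\cdot\mid w)=\int f\,\mu_w(df)$ is a mixture of product probability measures, with measurable cost $N(w)=\int\mathcal N(f)\,\mu_w(df)\in[0,\infty]$. For every $\theta>0$, there are finitely many smooth positive product densities $f_j$ and smooth weights $a_j(w)\ge0$ with sum one such that*
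$$\Big\|q'-\sum_ja_jf_j\Big\|\le\theta,\qquad\sum_j\mathcal N(f_j)\int a_j\,d\pi\le\int N\,d\pi+\theta .$$

*Proof.* Choose $s$ with $\|\mathsf K_sq'-q'\|\le\theta/3$. Choose a finite smooth partition of unity $(\chi_l)$ on $Q$ such that $q'(\cdot\mid w)$ varies by at most $\theta/3$ in norm on each support. In each support, pick a point $w_l$ at which the mixture representation holds and
$$N(w_l)\int\chi_l\,d\pi\le\int N\chi_l\,d\pi .$$

Since $\mathsf K_s$ does not increase the norm, $\sum_l\chi_l(w)\int\mathsf K_sf\,\mu_{w_l}(df)$ is within $2\theta/3$ of $q'$. Each $\mathsf K_sf$ is a smooth positive product density, and $\mathcal N(\mathsf K_sf)\le\mathcal N(f)$ by data processing.

The product measures form a weakly compact set, on which $f\mapsto\mathsf K_sf$ is continuous in norm and $f\mapsto\mathcal N(\mathsf K_sf)$ is continuous. So each $\mu_{w_l}$ can be replaced by a finitely supported probability measure, changing both integrals by at most $\theta/3$. ∎

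**Lemma A2 (Exact correction).** *There is $\kappa=\kappa(n)>0$ with the following property. Let $e$ be smooth, with $\int e\,dy=0$ and $\|e\|\le\kappa$. Then there are jointly smooth densities $k_i(y_i\mid w,v)\in[\frac12,\frac32]$ for $v\in[0,1]$, equal to $1$ for $v\notin[\frac14,\frac34]$, such that $\int_0^1\prod_ik_i\,dv=1+e$.*

*Proof.* Choose disjoint open intervals $I_\nu\subset[\frac14,\frac34]$, for $\nu\ne0$, of length $c(1+|\nu|)^{-2n}$ with $c=c(n)$.

For each nonempty $S\subset\{1,\dots,n\}$, take disjointly supported translates $\beta_\sigma$ of one smooth bump with values in $[0,1]$, all supported in $(0,1)$. They are indexed by the sign vectors $\sigma\in\{\pm1\}^S$ with product $1$. Put $b_{S,i}=\sum_\sigma\sigma_i\beta_\sigma$. Then $\int\prod_{i\in S'}b_{S,i}$ vanishes for $\emptyset\ne S'\subsetneq S$, and equals some $\gamma_S>0$ for $S'=S$. Set $\kappa=2^{-n}c\min_S\gamma_S$.

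For $\nu\neq0$ with support $S$, let
$$d_\nu=\frac{c_\nu}{\gamma_S|I_\nu|},\qquad\alpha_\nu=\sup|d_\nu|^{1/n}\le\tfrac12 .$$
Discard the indices with $\alpha_\nu=0$. Give the least $i\in S$ the amplitude $a_{\nu,i}(w)=d_\nu(w)/\alpha_\nu^{|S|-1}$, and give every other $i\in S$ the amplitude $\alpha_\nu$. All amplitudes are at most $\frac12$ in absolute value.

For $i\in S$ and $v\in I_\nu$, with affine coordinate $\bar v\in(0,1)$, set
$$k_i=1+a_{\nu,i}(w)\,b_{S,i}(\bar v)\,P_{\nu_i}(y_i).$$
In all other cases set $k_i=1$. These are densities, and $\int_{I_\nu}(\prod_ik_i-1)\,dv=c_\nu P_\nu$. Summing over $\nu$ gives $e$.

It remains to check smoothness. The interpolation inequality on the cube gives
$$\|d_\nu\|_{C^r}\le K_r\|d_\nu\|_\infty^{1-1/(2n)}\|d_\nu\|_{C^{2nr}}^{1/(2n)}\le K_r'\,\alpha_\nu^{\,n-1/2}.$$
So each amplitude has $C^r$ norm $O(\alpha_\nu^{1/2})$, which decays faster than any power of $|\nu|$. Derivatives in $v$ and $y$ cost only powers of $|\nu|$. The sum over $\nu$ that defines $k_i-1$ therefore converges in every $C^r$. ∎

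**Lemma A3 (Nearly optimal mixture on the circle).** *For every $\eta>0$, there are jointly smooth positive densities $k_i(y_i\mid w,u)$, $u\in\mathbb T$, satisfying (3) and the following two conditions.*

*(i) $\mathbb E\log(k/q)\le\mathcal C(\psi)+\eta$, where $(w,u,y)$ has law $\pi(dw)\,du\,k(y\mid w,u)\,dy$.*

*(ii) For some $\lambda>0$, all $w$, and all $u$ in a fixed arc around $0$, we have $k_1=1+\lambda u(1-2y_1)$ and $k_i=1$ for $i\ge2$.*

*Proof.* Choose $V$ with cost at most $\mathcal C(\psi)+\eta/4$. We do not yet know that $\mathcal C(\psi)$ is finite, and if it is infinite we take $V=w_1$. Put $m=\min q$ and $\bar q=(q-m/2)/(1-m/2)$. For any $\delta\in(0,1)$,
$$q=(1-\delta)\,q+\delta(1-m/2)\,\bar q+\delta m/2 .$$

We approximate the first two terms, making the choices in this order.

1. View $\bar q$ as a mixture of point masses, and apply Lemma A1 with $\theta=\kappa m/4$. Let $N_0$ be the largest value of $\mathcal N$ among the resulting components.
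2. Fix $\delta$ with $\delta(N_0+n)\le\eta/4$.
3. Apply Lemma A1 to $q$, with the mixture given by $V$ and with $\theta=\min(\eta/4,\kappa\delta m/8)$.

Together these give components $f_1,\dots,f_J$ and smooth weights $a_j(w)$ with sum $1-\delta m/2$, such that
$$\Big\|q-\sum_ja_jf_j-\frac{\delta m}2\Big\|\le\frac34\,\kappa\,\frac{\delta m}2.\tag{7}$$

Choose disjoint closed arcs $A_*=[-\frac18,\frac18]$ and $A_0,\dots,A_J$ in $\mathbb T$. By interpolating each factor convexly, we obtain a smooth loop $k^0(\cdot\mid u)$ of positive product densities that equals $1+u(1-2y_1)$ on $A_*$, equals $1$ on $A_0$, and equals $f_j$ on $A_j$. Let $b_j$ be a smooth probability density supported in $A_j$. For small $\tau>0$, define a smooth positive density on $\mathbb T$ by
$$a(u\mid w)=\tau+(\delta m/2-\tau)\,b_0(u)+\sum_{j\ge1}a_j(w)\,b_j(u).$$

On $A_0$ this density does not depend on $w$. Let $m_0\le\delta$ be its mass there, and put
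$$e=\frac1{m_0}\Big(q-\int k^0a\,du\Big).$$
As $\tau\to0$ we have $m_0\to\delta m/2$, so (7) gives $\|e\|\le\kappa$ for small $\tau$. Parametrize $A_0$ by its normalized $a$-mass $v\in[0,1]$, and replace $k^0$ on $A_0$ by the densities of Lemma A2. The resulting loop $k$ is smooth and satisfies $\int k\,a\,du=q$ exactly.

Since $\mathcal N(k)\le n$ on $A_0$,
$$\mathbb E\,\mathcal N(k)\le\mathbb E\,\mathcal N(f_{w_0,V})+\frac\eta4+\delta(N_0+n)+\tau\sup_u\mathcal N(k^0(\cdot\mid u)).$$
Take $\tau$ small enough that the last term is at most $\eta/4$. Then (6) gives the bound in (i).

Finally, use $\int_0^ua(v\mid w)\,dv$ as the new angle, which makes the mixing law uniform. On $A_*$ this change is $u\mapsto\tau u$ for every $w$, so (ii) holds with $\lambda=1/\tau$. ∎

### A.2 Proof of Theorem 3.1

Take $k$ from Lemma A3 and use the module (4).

**Step 1: exactness.** Let $\Gamma_{w,y}$ be any smooth family of maps of $\mathbb T$ that preserve Lebesgue measure. Suppose that $u_{t-1}$ is uniform and independent of $w_{<t}$. By (3), $w_t$ has conditional density $q(\cdot\mid w_{t-1})$ given $w_{<t}$.

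Given $w_{\le t}$, the angle $u_{t-1}$ has density $k/q$. Its image under $\Pi_{w_{t-1},w_t}$ is therefore uniform, and so is $u_t$. By induction, $\pi\otimes\mathrm{Leb}$ is stationary and the module realizes $\psi$. It remains to choose $\Gamma$.

**Step 2: a convex family of two-to-one maps.** Let $\mathcal X$ be the convex set of smooth $\xi:\mathbb R\to\mathbb R$ with
$$\xi'>0,\qquad\xi'(s)+\xi'(s+1)=1 .$$
Such a function satisfies $\xi(s+2)=\xi(s)+1$, so $\Gamma^\xi=\xi^{-1}\bmod1$ is a smooth map of $\mathbb T$. The preimages of $s$ are $\xi(s)$ and $\xi(s+1)$. Hence $\Gamma^\xi$ preserves Lebesgue measure. With $H_2$ the binary entropy,
$$\mathcal E(\xi):=\int_{\mathbb T}\log(\Gamma^\xi)'=\int_0^1H_2(\xi'(s))\,ds\le\log2 .$$

To specify an element of $\mathcal X$, it suffices to give $\xi(0)$ and to give $\xi'$ on one unit interval, as a smooth function with values in $(0,1)$ that equals $\frac12$ near both ends. Taking $\xi'$ close to $0$ on most of the interval gives $\xi^0\in\mathcal X$ with $\mathcal E(\xi^0)\le\eta$.

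Fix $\rho\in(0,\frac18]$ with $5\rho\max q\le\eta$. We will use $\xi^0$ unless $y_1$ lies in
$$Y=[0,\rho]\cup[\tfrac12-2\rho,\tfrac12+2\rho].$$

**Step 3: resetting the memory when the angle is small.** On the arc of Lemma A3(ii), the flow does not depend on $w$, and
$$\epsilon_1=y_1+\lambda u\,y_1(1-y_1).\tag{8}$$
Lift $\Pi_{w,y}$ to $\mathbb R$. For $y_1\in[\frac14,\frac34]$, define
$$\zeta_{w,y}(s)=\Pi_{w,y}\left(\frac{s/M+\frac12-y_1}{\lambda y_1(1-y_1)}\right).$$
Fix $M\ge1$ so large that $0<\zeta'_{w,y}<1$ everywhere.

Let $\chi$ be a smooth cutoff that equals $1$ on $[-\frac14,\frac14]$ and is supported in $(-\frac12,\frac12)$. Define $\xi^*_{w,y}\in\mathcal X$ by
$$\xi^*(0)=\zeta(0),\qquad(\xi^*)'=\chi\,\zeta'+\tfrac12(1-\chi)\quad\text{on }[-\tfrac12,\tfrac12].$$
Then $\xi^*=\zeta$ on $[-\frac14,\frac14]$. We use $\xi^*_{w,y}$ whenever $|y_1-\frac12|\le\rho$.

Choose $\rho'>0$ such that $[-\rho',\rho']$ lies in the arc of Lemma A3(ii) and $\rho'(1+\lambda/4)\le\rho$. Call $\epsilon$ *central* if $|\epsilon_1-\frac12|\le\rho'/M$.

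Suppose that $|u|\le\rho'$ and that $\epsilon$ is central. By (8), we have $|y_1-\frac12|\le\rho$, and $s=M(\epsilon_1-\frac12)$ satisfies $\xi^*_{w,y}(s)=\Pi_{w,y}(u)$. The new angle is therefore $s$. It depends only on the noise and again lies in $[-\rho',\rho']$. The new code depends only on $u$ and $\epsilon$.

It follows that two consecutive central noise values send all memories with $|u|\le\rho'$ to the same memory.

**Step 4: making two angles small at once.** For any $v,\tilde v\in\mathbb T$, some $\xi\in\mathcal X$ has $\Gamma^\xi(v)=\Gamma^\xi(\tilde v)=0$. If $v=\tilde v$, take $\xi(s)=v+s/2$. Otherwise choose lifts with $0<\tilde v-v<1$, and take $\xi(0)=v$ and $\int_0^1\xi'=\tilde v-v$.

By compactness of $\mathbb T^2$ and the Lebesgue number lemma, there are $\xi^1,\dots,\xi^J\in\mathcal X$ and $\omega>0$ with the following property. For every pair $(v,\tilde v)$, one of the maps $\Gamma^{\xi^j}$ sends the $\omega$-neighbourhoods of both points into $(-\rho',\rho')$.

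We let the size of the noise select $j$. Choose $B\ge2$ with $B^{-1}\le k_i\le B$ for all $i$. Then $\epsilon_i/B\le y_i\le B\epsilon_i$ for every memory. Choose $r_0>0$ so small that $3Br_0\le\rho$ and
$$|\Pi_{w,y}(u)-\Pi_{w,0}(u)|<\omega\qquad\text{for all }w,\ u\text{ and }y\in[0,2Br_0]^n .$$
Put $r_j=r_0(8B^2)^{-j}$. The intervals $[r_j/(2B),3Br_j]$, for $1\le j\le J$, are disjoint and lie in $[0,\rho]$. We use $\xi^j$ whenever $y_1\in[r_j/B,2Br_j]$.

Given two memories $(w,u)$ and $(\tilde w,\tilde u)$, take the index $j$ associated with the pair $(\Pi_{w,0}(u),\Pi_{\tilde w,0}(\tilde u))$. If $\epsilon\in[r_j,2r_j]^n$, both runs use $\xi^j$, and both new angles lie in $(-\rho',\rho')$.

**Step 5: forgetting.** Combine these choices by setting $\Gamma_{w,y}=\Gamma^{\xi_{w,y}}$, where
$$\xi_{w,y}=\xi^0+\chi_*(y_1)(\xi^*_{w,y}-\xi^0)+\sum_{j=1}^J\chi_j(y_1)(\xi^j-\xi^0).$$
The cutoffs take values in $[0,1]$ and equal $1$ where Steps 3 and 4 require. They are supported in $(\frac12-2\rho,\frac12+2\rho)$ and in $(r_j/(2B),3Br_j)$, respectively. These supports are disjoint and $\mathcal X$ is convex, so $\xi_{w,y}\in\mathcal X$ and the module is smooth.

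By Steps 4 and 3, any two memories merge within three steps with probability at least $p_0=r_J^n(2\rho'/M)^2$. Merged runs stay merged, so
$$\mathbb P(h_t\ne\tilde h_t)\le(1-p_0)^{\lfloor t/3\rfloor}.$$
Thus the module is forgetful. Its stationary run is a factor of the i.i.d. noise, and so is ergodic.

**Step 6: the inverse expansion.** We have $F_y(w,u)=(y,S(w,u,y))$, where $S=\Gamma_{w,y}(\Pi_{w,y}(u))$. The Jacobian of $F_{w_L}\circ\dots\circ F_{w_1}$ therefore has a single nonzero row. Since $S$ is smooth and $\partial_uS>0$ on a compact set, the norm of that row is at most
$$K\prod_{t=1}^L\partial_uS(w_{t-1},u_{t-1},w_t),$$
with $K$ independent of $L$. The ergodic theorem gives $\Lambda\le(\mathbb E\log\partial_uS)^+$.

Given $(w_0,w_1)$, the point $\Pi_{w_0,w_1}(u_0)$ is uniform. Also $\mathbb P(w_{1,1}\in Y)\le5\rho\max q\le\eta$. Hence
$$\mathbb E\log\partial_uS=\mathbb E\log\frac kq+\mathbb E\,\mathcal E(\xi_{w_0,w_1})\le\mathcal C(\psi)+\eta+\eta+\eta\log2 .$$
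Replacing $\eta$ by $\eta/3$ gives the stated bound.

Finally, $u_0$ is admissible in Definition 2.5 and has the finite cost $\mathbb E\log(k/q)$. So $\mathcal C(\psi)<\infty$. ∎

### A.3 Proof of Corollary 3.2

For (a), drive the given run and a stationary run with the same noise. If their memories agree at time $L$, all later codes agree.

For (b), let $v$ be the conditional distribution function of $w_{0,1}$ given the other coordinates of $w_0$, evaluated at $w_{0,1}$. For an integer $N$, set $u_0=Nv\bmod1$ and $\iota(w_0)=(w_0,u_0)$. Through the inverse recurrence, $h_{t-1}$ is then a function of $w_0,\dots,w_{t-1}$. This gives the conditional independence.

Define $\tilde w_0$ by replacing $v$ with $(\lfloor Nv\rfloor+U)/N$, where $U$ is uniform and independent of everything else. Then $(\tilde w_0,u_0)$ has law $\pi\otimes\mathrm{Leb}$, and $|\tilde w_0-w_0|\le K'/N$. Drive both memories with the same noise. The second run has the law of $(\psi(z_t))$.

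Choose $T$ so that the runs have merged by time $T$ with probability at least $1-\delta$. Since $R$ is uniformly Lipschitz, for large $N$ they stay within $\delta$ of each other until time $T$. ∎

### A.4 Proof of Theorem 3.3

Put $\Delta=I(h_0;w_1\mid w_{\le0})$. By (1), $V=h_0$ is admissible, so $\mathcal C(w)\le\Delta$.

The memory $h_{t-1}$ is a function of $h_0$ and $w_{<t}$. The chain rule and stationarity therefore give
$$I(h_0;w_{1:L}\mid w_{\le0})=\sum_{t=1}^LI(h_0;w_t\mid w_{<t})\ge\sum_{t=1}^LI(h_{t-1};w_t\mid w_{<t})=L\Delta.\tag{9}$$

Let $J_t$ be the dyadic cell of side $2^{-m}$ that contains $h_t$, and let $\Phi=F_{w_L}\circ\dots\circ F_{w_1}$. By stationarity,
$$H(J_0\mid w_{\le0})=H(J_L\mid w_{\le L})\le H(J_0\mid w_{\le L})+H(J_L\mid J_0,w_{\le L}).$$
Let $N_m$ be the number of cells that meet $\Phi(J_0)$. Rearranging the last inequality gives
$$I(J_0;w_{1:L}\mid w_{\le0})\le\mathbb E\log N_m.\tag{10}$$

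Let $d$ be the dimension of the memory. Differentiability of $\Phi$ at $h_0$ gives
$$\limsup_{m\to\infty}N_m\le K_d\prod_j\max\big(1,\sigma_j(D\Phi(h_0))\big),$$
where $K_d$ depends only on $d$. For every $m$ we also have $N_m\le K_d\max(1,\sup_h\|D\Phi(h)\|)^d$, and the logarithm of this bound is integrable.

As $m\to\infty$, the partitions refine and generate the Borel σ-algebra. So the left side of (10) increases to the left side of (9). By the reverse Fatou lemma,
$$L\Delta\le\log K_d+\mathbb E\sum_j\log^+\sigma_j(D\Phi(h_0)).$$
Dividing by $L$ and letting $L\to\infty$ proves (2). The formula for the infimum follows from (2) and Theorem 3.1. ∎

### A.5 Proof of Theorem 3.4

Write $\mathcal C=\mathcal C(\psi)$. By enlarging $K$, we may assume $\mathcal C\le1$. Let $q_i$ be the marginals of $q(\cdot\mid w)$, and put $e=q-\prod_iq_i$.

Fix $\nu$ and a variable $V$ as in (6). Let
$$m_i=\mathbb E[P_{\nu_i}(w_{1,i})\mid w_0,V],\qquad\bar m_i=\mathbb E[m_i\mid w_0].$$
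Conditional independence gives
$$\int e(y\mid w_0)P_\nu(y)\,dy=\mathbb E\Big[\prod_im_i\Bigm|w_0\Big]-\prod_i\bar m_i .$$

Expand the product around $(\bar m_i)$. The linear terms have conditional mean zero, and the remainder is at most $\frac n2\sum_i(m_i-\bar m_i)^2$ in absolute value. By Pinsker's inequality, $\mathbb E(m_i-\bar m_i)^2\le2I(V;w_1\mid w_0)$. Taking the infimum over $V$ gives
$$\int\Big|\int e(y\mid w)P_\nu(y)\,dy\Big|\,\pi(dw)\le n^2\,\mathcal C .$$

Truncate the Legendre expansion at $|\nu|\le N$. Since the density of $\pi$ is bounded below, for every $s$ we obtain
$$\|e\|_{L^1(Q\times Q)}\le K_s\big(N^{2n}\mathcal C+N^{-s}\big).$$
Optimizing over $N$ gives $\|e\|_{L^1}\le K\mathcal C^{s/(s+2n)}$. The Gagliardo–Nirenberg inequality gives
$$\|e\|_{C^2}\le K\|e\|_{L^1}^{1-\theta}\|e\|_{C^r}^{\theta},\qquad\theta=\frac{2n+2}{2n+r}.$$
For large $r$ and $s$, it follows that $\|e\|_{C^2}\le K\mathcal C^\alpha$. Both $q$ and $\prod_iq_i$ are bounded below, so $|\partial_{y_i}\partial_{y_j}\log q|\le K\mathcal C^\alpha$ for $i\ne j$.

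On the other hand, with primes denoting derivatives in $z_k'$, (5) gives
$$\partial_{y_i}\partial_{y_j}\log q=\sum_k\big(\ell_k''\,\partial_i\phi_k\,\partial_j\phi_k+\ell_k'\,\partial_i\partial_j\phi_k\big)+\partial_i\partial_j\log|\det D\phi| .$$
For fixed $y$, this is a linear combination of the functions in A2, evaluated at $z=\phi(w)$. By A2 and compactness, its coefficients are bounded by a constant times its supremum over $z$, uniformly in $y$. This proves the first inequality of the theorem, and (2) gives the second.

If $\Lambda=0$, or if $h_0$ is a function of $w_{\le0}$, then (2) gives $\mathcal C=0$. Each row of the invertible matrix $D\phi$ then has exactly one nonzero entry. The pattern of these entries is constant because $Q$ is connected, so $\phi$ is component-wise. ∎

### A.6 Discussion of assumptions

**Indexing.** In (1), the memory used at time $t$ has read all the noise up to time $t-1$. This follows the description in Section 4.2 of Shen et al. Their displayed recurrence carries one further lag.

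**Stationary runs.** A constant initial memory does enforce conditional independence, but it generally prevents an exact fit. The first code then has independent coordinates, and so does the second code given the first. Under A1 and A2, an exact fit would make $\psi$ component-wise by Appendix A.5, and hence would force the true stationary law to be a product. Matching a general stationary process therefore requires a random initial memory or a warm-up period. Corollary 3.2 covers the warm-up, and also an initial memory computed from the first code.

## Appendix B: Related works

### B.1 Identifiability of temporal representations

Positive results typically impose a factorized transition on the learned representation itself (Yao et al., 2022; Chen et al., 2024; Liu et al., 2026), or assume that the innovations can be recovered from the observations (Morioka et al., 2021). Theorem 3.4 derives the needed independence from a property of the generator. Its final differentiation step is the argument of Yao et al.

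The negative results of Hyvärinen & Pajunen (1999) and Kolesár & Plagborg-Møller (2024) rest on static transformations of independent variables, and sufficient changes are designed to exclude such ambiguities. The closest precedent for Theorem 3.1 is the linear theory of non-fundamental representations (Lippi & Reichlin, 1994), where Blaschke matrices preserve second moments. Our construction preserves the full law of an arbitrary smooth positive chain.

### B.2 Feedback communication and common information

The map $\Pi$ in (4) is the posterior matching update of Shayevitz & Feder (2011). They relate its stretching rate to mutual information, and they also consider composing it with measure-preserving bijections. Its Gaussian case, used in Section 5, goes back to Schalkwijk & Kailath (1966). Recovering randomness from a posterior is also the idea behind bits-back coding (Hinton & van Camp, 1993). The upper bound in (2) belongs to the family of Ruelle's inequality and the data-rate theorems of control (Nair & Evans, 2004; Elia, 2004).

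Splitting a law into an approximate mixture and a small remainder is familiar from the study of exact common information (Kumar et al., 2014; Yu & Tan, 2018). In that setting, exact generation can cost strictly more than Wyner's value. Here it does not, because the common variable is recycled and only the revealed information has to be replaced.

To our knowledge, the new elements are the smooth and nearly optimal mixture over a single circle, the two-to-one maps that make the generator forgetful at negligible cost, and the resulting exact formula for the price of a mixing.
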